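\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Optimality in cellular storage via direct comparison of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the optimal control problem of Waldherr and Lindhorst, in which a cell converts a finite amount of nutrient into enzyme and storage.
Their conditions for the optimality of six growth patterns were obtained from the maximum principle with state constraints.
Here all six are derived from one elementary comparison.
The constraints are used to eliminate the compound that is produced last, which bounds the gain of any competing control by a single integral with an explicit weight.
No costates or multipliers are needed.
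The argument also gives uniqueness, and it turns the known sufficient condition for exponential-stationary growth into a necessary and sufficient one in closed form.
\end{abstract}

\section{Introduction}

A growing microorganism has to divide its nutrient between catalysts, which speed up later growth, and reserve compounds, which only add mass.
Resource allocation models predict such decisions from capacity constraints and a growth objective, either in steady state \citep{Goelzer2011} or over a time horizon \citep{Waldherr2015}.
A similar trade-off in plants was analyzed by \citet{Cohen1971}, who found a single switch from vegetative to reproductive growth.

\citet{WL2017}, cited below as WL, isolated the storage question in a model with one nutrient, one enzyme, and one storage compound.
Their main result consists of six propositions, which state when exponential, linear, and exponential-linear growth are optimal, each with or without a final stationary phase.
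The proof relies on the maximum principle with state constraints \citep{Hartl1995} and on its sufficiency for linear problems \citep{Bressan2007}.
Three costate equations are solved for each of three phases.
For each pattern, the solutions are then joined, multipliers are chosen, and the switching conditions are checked arc by arc.
\citet{Lindhorst2018} later recovered one of the switching times by elementary calculus, but only for unlimited nutrient and within a one-parameter family of trajectories.
We know of no other proof of the six propositions.

The aim of this paper is to prove them directly.
A candidate solution is limited by enzyme capacity until it stops growing, and by the nutrient afterwards.
These two facts bound the amount of either compound in terms of the other, so only one unknown function remains in the objective.
The resulting estimate gives sufficiency by a sign check.
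It is exact to first order under a short exchange of growth modes, which gives necessity.

The general ideas behind this argument are classical.
Bounding an objective by integrating the constraints is weak duality, as in the bottleneck problems of \citet{Bellman1957}.
Rewriting an objective so that it can be maximized by inspection is the method of \citet{Spence1975}; see also \citet{Guiver2025}.
The exchange of modes is a needle variation \citep{Pontryagin1962}.
No theorem from these works is used.
The model, the six patterns, and their conditions are due to WL, except for the refinements pointed out below.

\section{Model}

Let $x_N$, $x_M$, $x_E$ be the amounts of nutrient, storage, and enzyme, and let $u=(u_M,u_E)$ be the enzyme allocation.
Problem (9) of WL is
\begin{equation}\label{eq:problem}
\begin{aligned}
\max_u\quad & J(u)=\int_0^T (b_Mx_M+b_Ex_E)\,dt\\
\text{s.t.}\quad & \dot x_M=u_Mx_E,\qquad \dot x_E=u_Ex_E,\qquad
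\dot x_N=-a_Mb_M\dot x_M-a_Eb_E\dot x_E,\\
& \frac{u_M}{k_M}+\frac{u_E}{k_E}\le 1,\qquad x,\,u\ge 0 .
\end{aligned}
\end{equation}
All parameters are positive, and the initial state is given, with $x_N(0),x_E(0)>0$ and $x_M(0)\ge0$.
Every measurable control that satisfies the constraints is admissible.
Controls that agree almost everywhere are identified.

We use the masses $y=b_Ex_E$ and $m=b_Mx_M$, together with
\[
k=k_E,\qquad r=\frac{b_Mk_M}{b_Ek_E},\qquad q=\frac{a_E}{a_M}.
\]
Thus $r>1$ means that storage adds mass faster than enzyme, and $q>1$ that it needs less nutrient per mass.
The objective is $\int_0^T(y+m)\,dt$, and admissible trajectories satisfy
\begin{equation}\label{eq:constraints}
\dot y,\ \dot m\ge0,\qquad \dot y+\dot m/r\le ky,\qquad x_N/a_M+qy+m=\text{const}.
\end{equation}

\section{Background in differential inequalities}

Besides integration by parts, we need one standard fact.
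If $f$ is absolutely continuous, $g$ is integrable, and $\dot f\le kf+g$ on $(0,t)$, then
\begin{equation}\label{eq:factor}
f(t)\le e^{kt}f(0)+\int_0^te^{k(t-v)}g(v)\,dv,
\end{equation}
with equality if $\dot f=kf+g$.
This follows by integrating the derivative of $e^{-kv}f(v)$.
In particular, every admissible trajectory has $y(t)\le y(0)e^{kt}$.

\section{Results}

\subsection{Candidate solutions}

For $0\le\tau_1\le\tau_s\le T$ with $\tau_s>0$, consider the control
\begin{equation}\label{eq:candidate}
u^*(t)=\begin{cases}
(0,k_E) & \text{for } 0<t<\tau_1 \quad\text{(exponential phase)},\\
(k_M,0) & \text{for } \tau_1<t<\tau_s \quad\text{(linear phase)},\\
(0,0) & \text{for } \tau_s<t<T \quad\text{(stationary phase)}.
\end{cases}
\end{equation}
The six patterns arise according to which phases are empty.
The amount of nutrient needed by $u^*$ is
\begin{equation}\label{eq:C}
C(\tau_1,\tau_s)=x_E(0)\bigl(a_Eb_E(e^{k_E\tau_1}-1)+a_Mb_Mk_Me^{k_E\tau_1}(\tau_s-\tau_1)\bigr).
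\end{equation}
We call $u^*$ a \emph{candidate} if $C(\tau_1,\tau_s)\le x_N(0)$, with equality when $\tau_s<T$.
Otherwise $u^*$ cannot be optimal, since it is either inadmissible or improved by growing slightly longer.

\subsection{Biomass estimates}

Fix a candidate $u^*$ and let $u$ be any admissible control.
Write $\eta=y-y^*$ and $\mu=m-m^*$, so that
\[
\eta(0)=\mu(0)=0,\qquad \Delta J:=J(u)-J(u^*)=\int_0^T(\eta+\mu)\,dt .
\]
With $s=\max\{\tau_s-t,0\}$, define the weights
\begin{align}
F(t)&=\tfrac12rks^2+(1-r)s+(1-q)\bigl(T-\max\{t,\tau_s\}\bigr),\label{eq:F}\\
G(t)&=s-\frac{e^{ks}-1}{rk}+(1-1/q)\bigl(T-\max\{t,\tau_s\}\bigr).\label{eq:G}
\end{align}
On $[0,\tau_s]$ these are, up to constant factors, the expressions that WL obtain from the costates in their (73) and (80).

\begin{lemma}[Comparison]\label{lem}
For every admissible control,
\begin{equation}\label{eq:comparison}
\Delta J\le\int_0^TF\dot\eta\,dt\qquad\text{and}\qquad \Delta J\le\int_0^TG\dot\mu\,dt .
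\end{equation}
\end{lemma}

\begin{proof}
The candidate uses its full capacity before $\tau_s$ and has no nutrient after $\tau_s$.
Hence \eqref{eq:constraints} gives
\[
\dot\eta+\dot\mu/r\le k\eta\quad\text{for }t<\tau_s,\qquad\qquad q\eta+\mu\le0\quad\text{for }t>\tau_s .
\]
Solving these for $\mu$, with $\int_0^t\eta\,dv=\int_0^t(t-v)\dot\eta(v)\,dv$, yields
\begin{equation}\label{eq:A}
\eta(t)+\mu(t)\le\begin{cases}
\int_0^t\bigl(1-r+rk(t-v)\bigr)\dot\eta(v)\,dv, & t\le\tau_s,\\[2pt]
\int_0^t(1-q)\,\dot\eta(v)\,dv, & t>\tau_s.
\end{cases}
\end{equation}
Solving them for $\eta$ instead, with \eqref{eq:factor}, yields
\begin{equation}\label{eq:B}
\eta(t)+\mu(t)\le\begin{cases}
\int_0^t\bigl(1-e^{k(t-v)}/r\bigr)\dot\mu(v)\,dv, & t\le\tau_s,\\[2pt]
\int_0^t(1-1/q)\,\dot\mu(v)\,dv, & t>\tau_s.
\end{cases}
\end{equation}
Integrate over $t\in[0,T]$ and exchange the order of integration.
\end{proof}

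Note that \eqref{eq:A} and \eqref{eq:B} are equalities at $t\le\tau_s$ if $u$ uses its full capacity up to $t$, and at $t>\tau_s$ if $x_N(t)=0$.

\subsection{Optimality conditions}

On $[0,\tau_s]$, the weight $F$ is strictly convex and $G$ is strictly concave.
On $[\tau_s,T]$, both are affine and vanish at $T$.

\begin{theorem}\label{thm}
Let $u^*$ be a candidate.
\begin{enumerate}
\item[(a)] If $\tau_1<\tau_s$, then $u^*$ is optimal if and only if $F(\tau_s)\le0$ and $F(\tau_1)\le0$, with $F(\tau_1)=0$ when $\tau_1>0$.
\item[(b)] If $\tau_1=\tau_s$, then $u^*$ is optimal if and only if $G\le0$ on $[0,\tau_s]$.
\end{enumerate}
An optimal candidate is the only optimal control.
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
In case (a), convexity gives $F\le0$ on $[\tau_1,T]$, where $\dot\eta=\dot y\ge0$.
If $\tau_1>0$, then $F(\tau_1)=0\ge F(\tau_s)$, so convexity also gives $\dot F<0$ on $[0,\tau_1]$, where $\eta=y-y(0)e^{kt}\le0$.
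We integrate by parts on $[0,\tau_1]$, with vanishing boundary terms, and obtain from Lemma~\ref{lem}
\begin{equation}\label{eq:sign}
\Delta J\le-\int_0^{\tau_1}\dot F\eta\,dt+\int_{\tau_1}^TF\dot y\,dt\le0 .
\end{equation}
In case (b), we have $G\le0$ and $\dot\mu=\dot m\ge0$ on all of $[0,T]$, so $\Delta J\le\int_0^TG\dot m\,dt\le0$.

\emph{Necessity.}
Take an interval $I$ of small length $\varepsilon$ within one growth phase, at a fixed positive distance from $\tau_s$.
Let $u$ follow $u^*$, but with the other growth mode on $I$.
Let it remain in the last growth mode of $u^*$ until the time $\theta$ at which the nutrient or the horizon runs out, and set $u=0$ afterwards.

Up to $\min\{\theta,\tau_s\}$, the two trajectories differ by $O(\varepsilon)$, because $x_E=x_E(0)\exp\int u_E$ and the other states are integrals of $ux_E$.
If one trajectory stops first, it has no nutrient left, so the other has only $O(\varepsilon)$.
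Growth consumes nutrient at a rate bounded away from zero, and hence $\theta=\tau_s+O(\varepsilon)$.
Now \eqref{eq:A} and \eqref{eq:B} are equalities except for $t$ between $\theta$ and $\tau_s$, where both sides are $O(\varepsilon)$.
Therefore both estimates \eqref{eq:comparison} are equalities up to $O(\varepsilon^2)$.

In case (a), $\dot\eta$ vanishes outside $I$, and in case (b), $\dot\mu$ does.
Up to $O(\varepsilon^2)$, we thus have
\[
\Delta J=\begin{cases}
\varepsilon k\,y^*(t)F(t) & \text{in (a), for } I=(t,t+\varepsilon),\ \tau_1<t<\tau_s,\\
-\varepsilon k\,y^*(\tau_1)F(\tau_1) & \text{in (a), for } I=(\tau_1-\varepsilon,\tau_1),\ \tau_1>0,\\
\varepsilon rk\,y^*(t)G(t) & \text{in (b), for } I=(t,t+\varepsilon),\ 0<t<\tau_s.
\end{cases}
\]
If $u^*$ is optimal, none of these terms is positive.
The stated conditions follow by continuity of $F$ and $G$.

\emph{Uniqueness.}
Let $u^*$ be optimal and $\Delta J=0$.
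In case (a), $F<0$ on $(\tau_1,\tau_s)$, so \eqref{eq:sign} forces $\eta=0$ on $[0,\tau_s]$.
In case (b), $G$ has at most one zero in $[0,\tau_s]$, which forces $\mu=0$ there.
Moreover, \eqref{eq:A} or \eqref{eq:B}, respectively, must be an equality, so $\eta=\mu=0$ on $[0,\tau_s]$.
At $\tau_s$, either the horizon or the nutrient has run out, and so $u=u^*$.
\end{proof}

The propositions of WL now follow by substitution.
We keep their numbering.

\subsection{Optimal solutions without a stationary phase}

Here $\tau_s=T$, so that $F(T)=G(T)=0$ and
\[
F(t)=\tfrac12rk\,(T-t)(T-t-\ell),\qquad
\ell=\frac{2(r-1)}{rk}=\frac{2(k_Mb_M-k_Eb_E)}{b_Mk_Mk_E}.
\]

\begin{proposition}[Exponential growth]\label{p1}
The control \eqref{eq:candidate} with $\tau_1=\tau_s=T$ is optimal if and only if $k_Eb_E\ge k_Mb_M$ and $x_N(0)\ge a_Eb_Ex_E(0)(e^{k_ET}-1)$.
\end{proposition}

\begin{proof}
The concave function $G$ is nonpositive if and only if $\dot G(T)=1/r-1\ge0$.
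\end{proof}

\begin{proposition}[Linear growth]\label{p2}
The control \eqref{eq:candidate} with $\tau_1=0$, $\tau_s=T$ is optimal if and only if $T\le\ell$ and $x_N(0)\ge Ta_Mb_Mk_Mx_E(0)$.
\end{proposition}

\begin{proof}
The condition $F(0)\le0$ reads $T\le\ell$.
\end{proof}

\begin{proposition}[Exponential-linear growth]\label{p3}
The control \eqref{eq:candidate} with $0<\tau_1<\tau_s=T$ is optimal if and only if $k_Eb_E<k_Mb_M$, $T>\ell$, $\tau_1=T-\ell$, and $x_N(0)\ge C(\tau_1,T)$.
\end{proposition}

\begin{proof}
The condition $F(\tau_1)=0$ reads $\tau_1=T-\ell$, and this lies in $(0,T)$ exactly when $r>1$ and $T>\ell$.
\end{proof}

WL write all inequalities in these three propositions as strict.
Theorem~\ref{thm} shows that the boundary cases included above are optimal as well.
Their nutrient condition (63) also omits the factor $k_M$ that appears in \eqref{eq:C}.

\subsection{Optimal solutions with a stationary phase}

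Here $\tau_s<T$, so a candidate has $C(\tau_1,\tau_s)=x_N(0)$, and $F(\tau_s)\le0$ is equivalent to $a_E\ge a_M$.

\begin{proposition}[Linear-stationary growth]\label{p4}
The control \eqref{eq:candidate} with $\tau_1=0$, $\tau_s<T$ is optimal if and only if $\tau_s=x_N(0)/(a_Mb_Mk_Mx_E(0))$, $a_E\ge a_M$, and
\[
\Bigl(\frac{a_E}{a_M}-1\Bigr)b_Ek_ET\ge\frac12b_Mk_Mk_E\tau_s^2+\Bigl(\frac{a_E}{a_M}b_Ek_E-b_Mk_M\Bigr)\tau_s .
\]
\end{proposition}

\begin{proof}
The displayed inequality is $b_Ek_EF(0)\le0$.
\end{proof}

\begin{proposition}[Exponential-stationary growth]\label{p5}
Suppose that $x_N(0)<a_Eb_Ex_E(0)(e^{k_ET}-1)$, and let
\[
\tau_s=\frac1{k_E}\ln\Bigl(1+\frac{x_N(0)}{a_Eb_Ex_E(0)}\Bigr),\qquad
\hat s=\min\Bigl\{\tau_s,\ \max\Bigl\{0,\frac{\ln r}{k}\Bigr\}\Bigr\}.
\]
The control \eqref{eq:candidate} with $\tau_1=\tau_s$ is optimal if and only if
\begin{equation}\label{eq:sharp}
\frac{e^{k\hat s}-1}{rk}-\hat s\ge\Bigl(1-\frac{a_M}{a_E}\Bigr)(T-\tau_s).
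\end{equation}
In particular, it is optimal if $a_M\ge a_E$ and either $b_Ek_E\ge b_Mk_M$ or $\tau_s\le(1-a_E/a_M)T$.
\end{proposition}

\begin{proof}
The maximum of $G$ on $[0,\tau_s]$ is attained at $\tau_s-\hat s$, which gives \eqref{eq:sharp}.
If $r\le1$ and $q\le1$, the left side is zero and the right side is nonpositive.
If $\tau_s\le(1-q)T$, the left side is at least $-\tau_s$ and the right side is at most $-\tau_s$.
\end{proof}

The last sentence of Proposition~\ref{p5} is the statement of WL, who suggest a numerical test with Lambert's $W$-function for the remaining cases.
Condition \eqref{eq:sharp} replaces that test.

\begin{proposition}[Exponential-linear-stationary growth]\label{p6}
The control \eqref{eq:candidate} with $0<\tau_1<\tau_s<T$ is optimal if and only if $a_E\ge a_M$, $C(\tau_1,\tau_s)=x_N(0)$, and
\[
\frac12b_Mk_Mk_E(\tau_s-\tau_1)^2+(b_Ek_E-b_Mk_M)(\tau_s-\tau_1)+\Bigl(1-\frac{a_E}{a_M}\Bigr)b_Ek_E(T-\tau_s)=0 .
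\]
These conditions imply $b_Ek_E\ge b_Mk_M(1-k_E(\tau_s-\tau_1))$.
\end{proposition}

\begin{proof}
The displayed equation is $b_Ek_EF(\tau_1)=0$.
The last inequality is $\dot F(\tau_1)\le0$, which was shown in the proof of Theorem~\ref{thm}.
\end{proof}

WL list the last inequality as a separate condition, (85), which is therefore redundant.
Their nutrient balance (83) omits the factor $x_E(0)e^{k_E\tau_1}$ in the consumption of the linear phase.

The abstract of WL suggests that one of the six patterns is always optimal.
This is not among their propositions, and it needs a restriction on the parameters.

\begin{proposition}[Completeness of the six patterns]\label{p7}
If $q\ge1$ or $r\le1$, some candidate is optimal.
If $q<1<r$, there are values of $T$ and $x_N(0)$ for which none is.
\end{proposition}

\begin{proof}
If $q\le1$ and $r\le1$, apply Proposition~\ref{p1} or~\ref{p5}.
Next let $q>1$ or $q=1<r$.
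For $\tau_s\in[0,T]$, let $d\ge0$ be the larger root of
\[
\tfrac12rkd^2+(1-r)d=(q-1)(T-\tau_s),
\]
and put $\tau_1=\max\{\tau_s-d,0\}$.
Then $d>0$ for $\tau_s<T$, and $C(\tau_1,\tau_s)$ is continuous in $\tau_s$ and zero at $\tau_s=0$.
If $C\le x_N(0)$ at $\tau_s=T$, where $d=\max\{\ell,0\}$, one of Propositions~\ref{p1}--\ref{p3} applies.
Otherwise $C=x_N(0)$ for some $\tau_s\in(0,T)$, and Theorem~\ref{thm}(a) applies.

Finally let $q<1<r$, which excludes the patterns of Propositions~\ref{p1}, \ref{p4}, and~\ref{p6}.
As $T\to0$, we have $C(T,T)/C(0,T)\to q/r<1$.
So we can choose $T\le\ell$ and $C(T,T)<x_N(0)<C(0,T)$, which excludes the other three.
\end{proof}

\section{Conclusions}

The optimality conditions for all six growth patterns follow from the two estimates \eqref{eq:comparison}.
Patterns that end with storage production are decided by two values of a convex quadratic, and patterns that end with enzyme production by the maximum of a concave function.
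The capacity constraint contributes the rate ratio $r$ to these functions.
The nutrient constraint contributes the yield ratio $q$, multiplied by the length of the stationary phase, which explains why the yields affect the choice of growth mode only once the nutrient is limiting.

The six patterns describe every optimal solution unless storage is both faster and more expensive to produce than enzyme.
The further patterns that can occur in that range are not treated in WL, and we have not classified them here.

\end{document}
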